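\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\Kbar}{\overline{K}}
\newcommand{\st}{\mathbf{s}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\skolem}{\textsc{Skolem}\xspace}
\newcommand{\spinv}{\textsc{SPInv}\xspace}
\newcommand{\decinv}{\textsc{Dec-SPInv}\xspace}
\newcommand{\problembox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{#1}}\par\medskip}

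\title{Strong Invariants of Decoupled Loops\\[4pt]
\large Computing Them Is Exactly as Hard as the Skolem Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider unguarded single-path loops with rational coefficients and initial values. We call such a loop \emph{decoupled} if it consists of an affine part and any number of further variables, each updated by a polynomial of arbitrary degree in the affine variables and at most one further variable. We show that computing the strongest polynomial invariant of a decoupled loop is Turing-equivalent to the \skolem problem. The lower bound of M\"ullner, Moosbrugger and Kov\'acs is thus tight for this class, and the recently announced decision procedure for \skolem makes these invariants computable. The same holds for the ideal of all algebraic relations among rational sequences given by first-order polynomial recurrences whose coefficients are linear recurrence sequences. The proof bounds the degrees of invariant curves and decides whether a run ever lands on one. For loops whose assignments read two non-affine variables, the problem remains open.
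\end{abstract}

\section{Introduction}\label{sec:intro}

The polynomials that vanish on all reachable states of a loop form an ideal, and a basis of this ideal is the \emph{strongest polynomial invariant} of the loop. It is computable for affine and solvable loops~\cite{RK07,Kov08} and uncomputable for polynomial loops with nondeterministic branching~\cite{HOPW}. For a single path of polynomial assignments, one can compute the invariants up to any prescribed degree~\cite{MOS}, but no method is known to tell when all have been found.

M\"ullner, Moosbrugger and Kov\'acs~\cite{MMK} named this last problem \spinv. They proved it at least as hard as \skolem, which asks whether a rational linear recurrence sequence has a zero. A decision procedure for \skolem was announced in December 2026~\cite{JH}, so the natural next question is whether the reduction can be reversed. We reverse it for a class of loops with any number of variables and assignments of any degree.

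\paragraph{Problem setting.}
Consider the following loop, whose assignments are simultaneous.
\begin{equation}\label{eq:example}
\begin{aligned}
&(x,y,z,w)\gets(1,\ 1,\ 5/2,\ 2)\\
&\textbf{while }\star\textbf{ do }\ (x,y,z,w)\gets(2x,\ \ xy^2,\ \ z^2-2,\ \ w^2-w+1)
\end{aligned}
\end{equation}
The variables $y,z,w$ grow doubly exponentially, so they have no closed forms of the kind used for solvable loops. Still, $4x^2y^2-2xyz+1$ is an invariant, and it generates all others (Example~\ref{ex:final}). The loop is \emph{decoupled}: it has an affine part, here $x$, and every other assignment reads at most one variable outside this part.

\problembox{The \decinv Problem: Given a decoupled loop with rational coefficients and initial values, compute a basis of its invariant ideal.}

We prove that \decinv and \skolem are Turing-equivalent (Theorem~\ref{thm:main}). We do not settle \spinv itself. Allowing two non-affine variables per assignment already gives the general problem (Remark~\ref{rem:two}).

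\paragraph{Invariants of unknown degree.}
The first obstacle is that two variables may be related by a curve of very high degree, for instance when one runs many iterations ahead of the other. A theorem of Medvedev and Scanlon~\cite{MS} reduces the relations among nonlinear variables to such curves and to multiplicative relations. We show how to compute a finite list of candidate curves, although the update polynomials change with every iteration.

\paragraph{Invariants that start late.}
The second obstacle is that a run may land on an invariant hypersurface only after many iterations. The hardness proof of~\cite{MMK} exploits exactly this. A late landing can be excluded when the variables grow fast. A nonlinear variable may, however, grow slowly because of cancellations, and we cannot decide whether it does so forever. Our main new tool, Lemma~\ref{lem:growth}, avoids this question. It shows that \emph{if there is a hypersurface to land on, then a Zariski-dense run cannot grow slowly}. We can therefore search in parallel for an invariant and for the onset of fast growth.

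\paragraph{Our contributions.}
\begin{itemize}
\item Section~\ref{sec:indep} reduces \decinv to deciding algebraic independence in four cases.
\item Sections~\ref{sec:affine}--\ref{sec:pairs} decide these cases with an oracle for \skolem. The first, affine updates, is essentially known from symbolic summation.
\item Section~\ref{sec:main} concludes that \decinv is equivalent to \skolem. As a consequence, given~\cite{JH}, the algorithm of Kauers and Zimmermann~\cite{KZ} for algebraic relations extends from linear recurrence sequences to first-order polynomial recurrences with such sequences as coefficients (Corollary~\ref{cor:main}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Throughout Sections~\ref{sec:prelim}--\ref{sec:pairs}, \emph{computable} and \emph{decidable} are meant relative to an oracle for \skolem. Height means absolute logarithmic Weil height. For each place $v$ of $\Q$ we fix an extension of $|\cdot|_v$ to $\Qbar$.

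\subsection{Program Model}

A \emph{loop} consists of a polynomial map $f\colon\Q^k\to\Q^k$ and an initial state $\st_0\in\Q^k$. Its \emph{run} is the sequence $\st_n=f^n(\st_0)$. Its \emph{invariant ideal} consists of the polynomials over $\Qbar$ that vanish on the run. Computing this ideal amounts to computing the Zariski closure of the run. We write $y(n)$ for the value of a variable $y$ in $\st_n$.

\begin{definition}[Decoupled Loop]
A loop is \emph{decoupled} if its variables split into a tuple $\vec x$, called the \emph{driver}, and variables $y_1,\dots,y_m$, with assignments
\[
\vec x\gets A\vec x+\vec b,\qquad y_j\gets P_j(\vec x,y_{\kappa(j)})\quad(1\le j\le m)
\]
for some polynomials $P_j$ and some map $\kappa$ from $\{1,\dots,m\}$ to itself.
\end{definition}

\subsection{Exponential Polynomials}\label{sec:field}

Let $\lambda_1,\dots,\lambda_r\in\Qbar^*$ be multiplicatively independent. Put
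\[
R=\Qbar[\nu,q_1^{\pm1},\dots,q_r^{\pm1}],\qquad K=\operatorname{Frac}R .
\]
Thus $R$ is the coordinate ring of the group $G=\A^1\times\Gm^r$. Its units are the nonzero constants times monomials in the $q_i$. The \emph{shift} $\sigma$ is the $\Qbar$-automorphism with $\sigma\nu=\nu+1$ and $\sigma q_i=\lambda_iq_i$. We fix a computable extension of $\sigma$ to the algebraic closure $\Kbar$. For $u\in K$, let $u[n]$ be its value at $\nu=n$, $q_i=\lambda_i^n$. Both $\sigma$ and $[n]$ act on polynomials through their coefficients, and $\sigma$ acts on varieties through their equations.

\begin{lemma}\label{lem:field}
Let $u\in K^*$.
\begin{enumerate}
\item[(a)] One can compute $n_0\geq 1$ such that $u[n]$ is defined and nonzero for $n\ge n_0$. For each place $v$, one can compute $C$ with $e^{-Cn}\le|u[n]|_v\le e^{Cn}$ for $n\ge n_0$.
\item[(b)] Let $M\ge1$. If $u\in R$ and $\sigma^Mu$ is an associate of $u$, then $u$ is a unit. Only constants in $K$ are fixed by $\sigma^M$.
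\item[(c)] For irreducible $p,p'\in R$, at most one $s\in\Z$ makes $\sigma^sp$ an associate of $p'$. For nonconstant $u,u'\in K$, at most one $s$ satisfies $\sigma^su=u'$. In both cases one can decide whether $s$ exists and compute it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $u\in R$. By the Skolem--Mahler--Lech theorem~\cite{EPSW}, $u[n]$ has finitely many zeros. Its norm to $\Q$ is a rational linear recurrence sequence with the same zeros. We query the oracle on later and later tails until it reports no zero. The bounds follow from Liouville's inequality, since $u[n]$ has height $O(n)$.

(b) The zero set of $u$ in $G$ is stable under translation by $(M,\lambda_1^M,\dots,\lambda_r^M)$. By (a), this point generates a dense subgroup, so the zero set is empty. For the second claim, apply this to numerator and denominator and use the independence of the $\lambda_i$.

(c) Uniqueness follows from (b). Normalize $p,p'$ to be polynomials divisible by no $q_i$, so that the first condition becomes proportionality. After comparing coefficients, either condition reads $u_1[s]=\dots=u_l[s]=0$ with $u_i\in R$. By uniqueness some $u_i$ is nonzero. Part (a), for the $\lambda_i$ and for their inverses, then bounds $|s|$.
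\end{proof}

\subsection{Composition of Polynomials}\label{sec:comp}

We work in $\Kbar[t]$. Polynomials $F,F'$ are \emph{equivalent} if $F'=\ell'\circ F\circ\ell$ with $\ell,\ell'$ of degree one. We call $U$ a \emph{right factor} of $F$ if $F\in\Kbar[U]$. The Chebyshev polynomial $T_e$ is defined by $T_e(w+w^{-1})=w^e+w^{-e}$. A polynomial is \emph{exceptional} if it is equivalent to a power $t^e$ or to $T_e$. We use three classical facts.
\begin{enumerate}
\item[(F1)] (Engstrom~\cite{Eng}; see~\cite[Section~2]{ZM}.) The degrees of the right factors of $F$ are closed under $\gcd$ and $\lcm$. If $U,V$ are right factors and $\deg U\mid\deg V$, then $V\in\Kbar[U]$. In particular, a right factor is determined by its degree $e$ up to an affine map on the left. It can be computed as the polynomial part of $F^{e/\deg F}$.
\item[(F2)] (Ritt~\cite{Ritt}; see~\cite{ZM}.) Let $F$ have degree $ee'$ and right factors of coprime degrees $e,e'\ge2$. Then $F$ is equivalent to $T_{ee'}$, or one of the two right factors is equivalent to a power.
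\item[(F3)] Call a polynomial of degree $e$ \emph{normalized} if it is monic and has no term $t^{e-1}$. Only finitely many normalized polynomials of a given degree have all critical values in a given finite set, since there are finitely many covers of the line with given degree and branch points. They can be computed by elimination.
\end{enumerate}
By (F1), every composition factor of an exceptional polynomial is exceptional.

A polynomial of degree $e$ is equivalent to some $t^e+\sum_{0<i<e-1}c_it^i$, which is unique up to the scalings $c_i\mapsto\gamma^{e-i}c_i$. Its \emph{moduli} are the quotients $c_i^{e-j}/c_j^{e-i}$ with $c_ic_j\ne0$. They depend only on the equivalence class. They all lie in $\Qbar$ if and only if the polynomial is equivalent to one over $\Qbar$.

\subsection{Results from Arithmetic Dynamics}

Let $\tau$ be an automorphism of an algebraically closed field of characteristic zero. A polynomial $g$ of degree $d\ge2$ is \emph{group-like} if $(\tau\ell)\circ g\circ\ell^{-1}\in\{t^d,\pm T_d\}$ for an affine map $\ell$ over some extension of this difference field. We need the following case of~\cite[Theorem~2.30 and Proposition~2.34]{MS}.

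\begin{theorem}[Medvedev--Scanlon]\label{thm:ms}
Let $m\ge2$, and let $\Phi=(g_1,\dots,g_m)$ act coordinatewise, with all degrees at least two. Let $X$ be an irreducible hypersurface with $\Phi(X)=\tau X$ whose equation involves every variable. Then either all $g_j$ are group-like, or none is. In the latter case $m=2$, and $X$ is the image of a polynomial map $\A^1\to\A^2$.
\end{theorem}

\begin{theorem}[Bell--Ghioca--Tucker~\cite{BGT}]\label{thm:bgt}
For an endomorphism of a variety, the times at which an orbit lies in a given closed subset form a union of finitely many arithmetic progressions and a set of density zero.
\end{theorem}

\begin{theorem}[Laurent~\cite{Lau}]\label{thm:laurent}
If the points of a finitely generated subgroup of $(\Qbar^*)^k$ are dense in an irreducible subvariety of $\Gm^k$, then this subvariety is a coset of a subtorus.
\end{theorem}

\section{From Invariants to Independence}\label{sec:indep}

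We first recall that the dimension of the closure is all that an algorithm needs to find. This observation is standard and applies to every loop.

\begin{lemma}\label{lem:dim}
Let $(\st_n)$ be an orbit of an endomorphism $f$ of an affine variety over $\Qbar$, with Zariski closure $Z$.
\begin{enumerate}
\item[(a)] There are $N,M$ and irreducible varieties $Z_0,\dots,Z_{M-1}$ of dimension $\dim Z$ such that $Z_i$ is the closure of $\{\st_{N+i+Mn}\mid n\geq0\}$ and $f$ maps $Z_i$ dominantly to $Z_{i+1\bmod M}$. The closure of the states along any infinite arithmetic progression contains some $Z_i$.
\item[(b)] The statement $\dim Z\le e$ is semi-decidable, and $Z$ is computable from $f$, $\st_0$ and $\dim Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The closures of the tails of the orbit stabilize at some time $N$. The resulting closed set is the closure of its own image, so $f$ permutes its components by dominant maps. The tail stays in the cycle of a component containing $\st_N$. Hence this is the only cycle, and the first statement follows. If we split the states in $Z_i$ into finitely many subprogressions of equal step, one of them is dense in $Z_i$. By dominance all of them are, and so are their tails.

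(b) Search for $N,M$ and an irreducible variety $V$ of dimension at most $e$ with $\st_N\in V$ and $f^M(V)\subseteq V$. By (a), the search succeeds if and only if $\dim Z\le e$. If $e=\dim Z$, then $V$ is the closure of $\{\st_{N+Mn}\}$. So $Z$ is the union of $\st_0,\dots,\st_{N-1}$ and the closures of the sets $f^i(V)$ for $i<M$.
\end{proof}

\paragraph{Normalizing the loop.}
Closures of polynomial images are computable by elimination. This allows three simplifications.

First, we may assume $\kappa(j)=j$. Indeed, choose $M\geq1$ with $\kappa^M$ idempotent. Under $f^M$, the variables indexed by the image of $\kappa^M$ read themselves. The whole state is a polynomial function of the values that these variables and the driver had $M$ steps earlier. We treat the $M$ residue classes of time separately.

Second, we make the driver linear by adding a constant variable, and then add a counter and the entries of $A^n$ to it.

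Third, by Lemma~\ref{lem:dim} we only need $\dim Z$, and this number is unchanged if we pass to the states $\st_{N+Mn}$. Take $N$ at least the size of $A$. Take $M$ such that the $M$-th powers of the nonzero eigenvalues of $A$ generate a torsion-free group, and compute a basis $\lambda_1,\dots,\lambda_r$ of this group~\cite{Mas}.

The driver variables are now elements of $R$, and they generate $K$. The other variables satisfy
\[
y_j(n+1)=P_j[n]\big(y_j(n)\big),\qquad P_j\in R[y_j],\quad P_j[n]\in\Q[y_j].
\]
Let $d_j=\deg P_j$. For a set $J$ of these variables, let $\Phi=(P_j)_{j\in J}$ and
\[
\Phi^{(k)}=(\sigma^{k-1}\Phi)\circ\dots\circ(\sigma\Phi)\circ\Phi .
\]
We use the same notation $P^{(k)}$ for a single polynomial. The loop induces an endomorphism $f_J$ of $G\times\A^J$ with $F\circ f_J=(\sigma F)\circ\Phi$ for $F\in R[y_J]$.

\begin{definition}[Dependence]
The set $J$ is \emph{dependent} if some nonzero $F\in K[y_J]$ satisfies $F[n](y_J(n))=0$ for all large $n$.
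\end{definition}

Equivalently, the run of $f_J$ is not dense. By Lemma~\ref{lem:dim}, dependence is semi-decidable and may be tested on any infinite progression. Moreover, $\dim Z$ equals $r+1$ plus the largest size of an independent set. It therefore suffices to decide dependence.

\paragraph{Periodic hypersurfaces.}
Variables with $d_j\le0$ are dependent on their own, so let all $d_j\ge1$. For an irreducible variety $X\subseteq\Kbar^J$, put $X^+=\sigma^{-1}\Phi(X)$. We call $X$ \emph{periodic} if it recurs under this operation, that is, if $\Phi^{(M)}(X)=\sigma^MX$ for some $M\ge1$. For $\tau\in\operatorname{Gal}(\Kbar/K)$ we have $(\tau X)^+=(\sigma^{-1}\tau\sigma)X^+$. Hence the conjugates of the members of a cycle are periodic too.

\begin{lemma}\label{lem:minimal}
Let $J$ be a minimal dependent set. There is a periodic hypersurface $X$, involving all variables of $J$, on which the run \emph{lands} in the following sense. If $W\in K[y_J]$ defines the union of the conjugates of the cycle of $X$, then $W[n](y_J(n))=0$ for all large $n$. Moreover, all $d_j$ with $j\in J$ have the same value $d$, and $\Phi^{(M)}$ has degree $d^{M(|J|-1)}$ on $X$ for every period $M$.
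\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dim} to $f_J$. By minimality, each $Z_i$ is a hypersurface dominating $G\times\A^{J\setminus\{j\}}$ for every $j\in J$. Consider the components over $\Kbar$ of the generic fibres of the $Z_i$ over $G$. The operation $X\mapsto X^+$ maps this finite set onto itself, which gives the first claim.

The projection omitting $y_j$ has the same finite degree on $X$ and on $\sigma^MX$, and it intertwines $\Phi^{(M)}$ with a map of degree $\prod_{i\ne j}d_i^M$. So this product is the degree of $\Phi^{(M)}$ on $X$, for every $j$.
\end{proof}

\begin{definition}[Special and Ordinary Updates]
A polynomial $P\in R[y]$ of degree at least two is \emph{special} if $P^{(3)}$ is exceptional, and \emph{ordinary} otherwise. We use the same words for the variable it updates.
\end{definition}

This property is decidable. The next lemma shows why three steps suffice.

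\begin{lemma}\label{lem:glue}
Let $(g_j)_{j\in\Z}$ be polynomials of degree $d\ge2$. Suppose that $\ell_j$ are affine maps such that each $g_{j+2}\circ g_{j+1}\circ g_j\circ\ell_j^{-1}$ equals $t^{d^3}$ or $T_{d^3}$, up to an affine map on the left. Then the polynomials $\ell_{j+1}\circ g_j\circ\ell_j^{-1}$ are all monomials, or all of the form $\pm T_d$.
\end{lemma}

\begin{proof}
By (F1), there is an affine map $\ell'$ such that $\ell'\circ g_j\circ\ell_j^{-1}$ is $t^d$ or $T_d$. Correspondingly, $g_{j+2}\circ g_{j+1}\circ\ell'^{-1}$ is $t^{d^2}$ or $T_{d^2}$ up to an affine map on the left. By the hypothesis for $j+1$, the polynomial $g_{j+2}\circ g_{j+1}\circ\ell_{j+1}^{-1}$ also has one of these two forms. Thus $\ell_{j+1}\circ\ell'^{-1}$ maps the critical points of one form onto those of the other. The critical set is $\{0\}$ for a power. For $T_{d^2}$ it is a real set of at least three points, symmetric about $0$. So the two forms agree, and $\ell_{j+1}\circ\ell'^{-1}$ is a scaling in the first case and $\pm t$ in the second.
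\end{proof}

For special $P$ we can take $g_j=\sigma^jP$ and $\ell_j=\sigma^j\ell$, and obtain
\begin{equation}\label{eq:special}
(\sigma\ell)\circ P\circ\ell^{-1}=\alpha t^d\quad\text{or}\quad(\sigma\ell)\circ P\circ\ell^{-1}=\pm T_d .
\end{equation}
The factor $\alpha$ can be scaled away over an extension field, so $P^{(M)}$ is group-like for $\sigma^M$. Conversely, if $P^{(M)}$ is group-like, then $P^{(3M)}$ and its right factor $P^{(3)}$ are exceptional. Lemma~\ref{lem:minimal} and Theorem~\ref{thm:ms} now give our case distinction.

\begin{proposition}\label{prop:cases}
A minimal dependent set with all $d_j\ge1$ consists of
\begin{enumerate}
\item[(A)] variables of degree one,
\item[(B)] special variables of the same degree,
\item[(C)] one ordinary variable, or
\item[(D)] two ordinary variables of the same degree.
\end{enumerate}
\end{proposition}

\section{Affine and Special Updates}\label{sec:affine}

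Cases (A) and (B) can be decided algebraically. For (A) we follow Karr~\cite{Karr} and Schneider~\cite{Sch}, and include the argument in the form that we need. We use Karr's algorithm: given $\gamma\in K^*$ and $u_1,\dots,u_m\in K$, it computes the vector space of all $(c,g)\in\Qbar^m\times K$ with $\gamma\,\sigma g-g=\sum_jc_ju_j$.

\begin{proposition}\label{prop:A}
Dependence is decidable for sets of variables of degree one.
\end{proposition}

\begin{proof}
Write $P_j=\alpha_jy_j+\beta_j$. We express the $y_j$ through independent products and sums.

\emph{Products.} By Lemma~\ref{lem:field}(c), we can compute irreducible $p_1,\dots,p_l\in R$, none a shift of another up to units, and write
\[
\alpha_j=c_j\cdot(\sigma u_j/u_j)\cdot(\text{a monomial in }q_1,\dots,q_r,p_1,\dots,p_l)
\]
with $c_j\in\Qbar^*$ and $u_j\in K^*$. Let $n_0$ exceed all zeros and poles of these elements, and put $\Pi_g(n)=\prod_{n_0\le i<n}g[i]$. Choose $M$ such that the $M$-th powers of the $\lambda_i$ and $c_j$ generate a torsion-free group, and keep only times divisible by $M$. Then the sequences $c_j^n$ lie in a field $K'\supseteq K$ of the form of Section~\ref{sec:field}, whose shift $\tau$ extends $\sigma^M$.

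Let $D$ be the Laurent polynomial ring over $K'$ in the symbols $\Pi_{q_i}$ and $\Pi_{p_i}$, with $\tau\Pi_g=\Pi_g\prod_{s=0}^{M-1}\sigma^sg$. Each sequence $\Pi_{\alpha_j}$ is represented by a unit of $D$.

We claim that only constant terms of $D$ are fixed by $\tau$. Let $u\,\Pi^e$ be fixed, with $u\in K'^*$. For each $i$, sum the multiplicities of all irreducible factors of all shifts of $p_i$. This sum vanishes on $\tau u/u$, so the exponent of $\Pi_{p_i}$ is zero. Lemma~\ref{lem:field}(b) then shows that $\tau u/u$ is constant. Hence $e=0$, and $u$ is constant.

It follows that $D$ has no proper nonzero $\tau$-stable ideal. Indeed, take a nonzero element $F$ of such an ideal with the fewest terms, scaled so that one term is $1$. Then $\tau F-F$ has fewer terms and vanishes, so $F=1$.

\emph{Sums.} The sequences $S_j=y_j/\Pi_{\alpha_j}$ have increments $\tau S_j-S_j$ in $D$. Applying Karr's algorithm to each monomial, we compute all $\Qbar$-linear relations among the increments modulo $(\tau-1)D$. Choose a subfamily whose increments form a basis of their span modulo $(\tau-1)D$. For large $n$, every other $S_j$ is a linear combination of the chosen sums, plus a known element of $D$, plus a constant. We find the constant by one evaluation beyond all poles.

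The chosen sums satisfy no relation over $D$. Otherwise, among the nonzero relations take those with least leading monomial for a graded order. Their leading coefficients generate a $\tau$-stable ideal, so one such relation $F$ is monic. Minimality gives $\tau F=F$. Partial derivatives with respect to the sums commute with $\tau$, so there is a fixed element $\sum c_jS_j+g$ of degree exactly one. Its coefficients $c_j$ are fixed, hence constant. This contradicts the choice of the sums.

Every $y_j$ is now an explicit rational function of algebraically independent sequences, and the Jacobian criterion decides dependence over $K$.
\end{proof}

\begin{proposition}\label{prop:B}
Dependence is decidable for sets of special variables of the same degree $d$.
\end{proposition}

\begin{proof}
Write $\ell(y)=\gamma(y-\mu)$ in~\eqref{eq:special}. Here $\mu$ is the mean of the critical points of $P$, so $\mu\in K$. In the first case of~\eqref{eq:special}, put $w=y-\mu$. In the second, comparing the coefficients of $(y-\mu)^d$ and $(y-\mu)^{d-2}$ in $P-\sigma\mu$ shows that $\gamma^2\in K$. The sequence $Y=\gamma^2(y-\mu)^2-2$ then obeys $Y(n+1)=T_d(Y(n))$, so we can write $Y=w+w^{-1}$ with $w(n+1)=w(n)^d$.

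These substitutions preserve dependence. From a computable time $n_0$ on, they give
\[
w_j(n+1)=\alpha_j[n]\,w_j(n)^d,\qquad \alpha_j\in R,\quad\alpha_j[n]\ne0 .
\]
If some $w_j(n_0)=0$, the set is dependent. Otherwise, we claim that it is dependent if and only if there are $e\in\Z^J\setminus\{0\}$ and $u\in K^*$ such that
\begin{equation}\label{eq:mult}
\sigma u=\alpha^eu^d,\qquad\text{and } w(n)^e/u[n]\text{ is a root of unity for large }n.
\end{equation}
By the first equation, the quotient in~\eqref{eq:mult} is raised to the $d$-th power at every step. Its order is therefore bounded, and \eqref{eq:mult} implies dependence.

Conversely, apply Lemma~\ref{lem:minimal} to a minimal dependent subset $J'$ of the $w_j$. The degree $d^{M(|J'|-1)}$ of $\Phi^{(M)}$ on $X$ is the number of $d^M$-torsion points of $\Gm^{J'}$ that stabilize $X$. Since $M$ can be arbitrarily large, the stabilizer has dimension $|J'|-1$. So $X$ is a coset $\{w^e=\varphi\}$. The conjugates of its cycle are cosets $\{w^e=\varphi_i\}$, $1\le i\le k$. The product $u=\prod_i\varphi_i$ lies in $K^*$ and satisfies $\sigma u=\alpha^{ke}u^d$. Because the run lands on $X$, the number $w(n)^{ke}/u[n]$ has height $O(n)$. This height is multiplied by $d$ at each step, so it is zero. This proves the claim.

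It remains to decide~\eqref{eq:mult}. Group the irreducible factors of the $\alpha_j$ into $\sigma$-orbits. On each orbit, the multiplicities of $\alpha^e$ form a Laurent polynomial in $\sigma$ whose coefficients are linear in $e$. The equation $\sigma u=\alpha^eu^d$ is solvable up to a unit if and only if all these Laurent polynomials are divisible by $\sigma-d$. This is a linear condition on $e$. The remaining unit can be absorbed into $u$ after multiplying $e$ by $d-1$. The same computation shows that $u$ is unique up to a root of unity.

We thus compute a basis $e_1,\dots,e_k$ of a finite-index subgroup of the solvable exponents, with solutions $u_1,\dots,u_k$. Fix $n\ge n_0$ beyond their zeros and poles. Then \eqref{eq:mult} is satisfiable if and only if the algebraic numbers $w(n)^{e_i}/u_i[n]$ are multiplicatively dependent, which is decidable~\cite{Mas}.
\end{proof}

\section{A Single Ordinary Variable}\label{sec:single}

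For ordinary variables we need the size of the values. Let $S$ consist of $\infty$ and the primes dividing a denominator in the loop. Every value in the run is an $S$-integer.

\subsection{Escape}

Let $y$ be a variable of degree $d\ge2$, and put $L_v(n)=\log\max(1,|y(n)|_v)$. By Lemma~\ref{lem:field}(a), we can compute $n_0\ge2$ and $C\ge2C'>0$ such that, for $n\ge n_0$ and $v\in S$,
\begin{equation}\label{eq:escape}
L_v(n+1)\le dL_v(n)+C'n,\qquad
L_v(n+1)\ge dL_v(n)-C'n\ \text{ if }L_v(n)\ge Cn .
\end{equation}
We say that $y$ \emph{escapes at $v$} if $L_v(n)\ge Cn$ for some $n\ge n_0$. Then $L_v(n+1)\ge\frac32L_v(n)\geq C(n+1)$, so $L_v$ grows at least geometrically from that time on. Escape is semi-decidable.

\begin{lemma}\label{lem:escape}
If $y$ escapes at no $v\in S$, then $y(n)$ has height $O(n)$. If $y$ escapes, then $\{y\}$ is independent, and one can compute $0<g\le g'$ with
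\[
g\,d^n\le\max_{v\in S}L_v(n)\le g'd^n\qquad\text{for all large }n.
\]
\end{lemma}

\begin{proof}
The first claim holds because $y(n)$ is an $S$-integer. If $y$ escapes, Lemma~\ref{lem:field}(a) shows that the leading term of any nonzero $F\in K[y]$ eventually dominates. So $\{y\}$ is independent.

Now divide~\eqref{eq:escape} by $d^{n+1}$. The errors from time $n$ on sum to $O(nd^{-n})$, with a computable constant. This gives $g'$. It also gives $g$ as soon as $L_v(n)/n$ exceeds that constant at an escaping place.
\end{proof}

\subsection{Invariant Hypersurfaces Force Escape}

The next lemma rests on a divisibility. The value of the equation of an invariant hypersurface divides its next value. If the run grows slowly, most of the quotients must therefore be nearly units, and Laurent's theorem forbids this.

\begin{lemma}[Forced Escape]\label{lem:growth}
Let $J$ be an independent set of variables of degree at least two. Let $X\subseteq\Kbar^J$ be a hypersurface defined over $K$, possibly reducible, with
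\[
X\subsetneq\Phi^{-1}(\sigma X).
\]
Then some variable of $J$ escapes.
\end{lemma}

\begin{proof}
Write $f=f_J$ and $D=\dim(G\times\A^J)$. Let $W\in R[y_J]$ be a primitive squarefree equation of $X$. By Gauss's lemma, $W\circ f=AW$ with $A\in R[y_J]$. Let $W_n$ and $A_n$ be the values of $W$ and $A$ at time $n$, so that $W_{n+1}=A_nW_n$. No $W_n$ vanishes, since otherwise all later ones would.

All these values lie in a ring $\mathcal O$ of $S'$-integers of a number field, with $S'$ finite. For nonzero $a\in\mathcal O$, let $\mathrm N(a)=|\mathcal O/a\mathcal O|\ge1$. Suppose that no variable escapes. Then $W_n$ has height $O(n)$, and so
\[
\sum_{i<n}\log\mathrm N(A_i)\le\log\mathrm N(W_n)=O(n).
\]
By averaging, $\mathrm N(A_nA_{n+1}\cdots A_{n+D})$ is bounded on a set $E$ of positive lower density. For $n\in E$, the numbers $A_n,\dots,A_{n+D}$ therefore lie in one finitely generated multiplicative group.

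The states at times in $E$ are dense in $G\times\A^J$. Otherwise Theorem~\ref{thm:bgt} would place an infinite progression in a proper closed subset, and $J$ would be dependent. Hence Theorem~\ref{thm:laurent} applies to the closure in $\Gm^{D+1}$ of the image of $(A,A\circ f,\dots,A\circ f^D)$. This closure has dimension at most $D$. We obtain an identity
\begin{equation}\label{eq:unit}
\prod_{i=0}^{j}(A\circ f^i)^{e_i}\in\Qbar^*\qquad\text{with }e_i\in\Z,\ e_j\ne0 .
\end{equation}

Choose $p\in\Phi^{-1}(\sigma X)\setminus X$, so that $W(p)\ne0$ and $A(p)=0$. Choose $p'\in\Kbar^J$ with $\Phi^{(j)}(p')=\sigma^jp$. At $p'$, the polynomial $A\circ f^j$ vanishes, whereas $W\circ f^j=W\prod_{i<j}A\circ f^i$ does not. This contradicts~\eqref{eq:unit}.
\end{proof}

\subsection{Periodic Points}

Let $P$ be ordinary of degree $d$. Its periodic hypersurfaces are the periodic points of $\varphi\mapsto\sigma^{-1}P(\varphi)$ in $\Kbar$. Call $P$ \emph{isotrivial} if $P^{(3)}$ is equivalent to a polynomial over $\Qbar$. This can be decided by computing the moduli.

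\begin{lemma}\label{lem:points}
An isotrivial ordinary polynomial has a periodic point. It is decidable whether an ordinary polynomial has a periodic point.
\end{lemma}

\begin{proof}
Let $P$ be isotrivial. By (F1), there are affine maps $\ell,\ell',\ell''$ and $C,C'\in\Qbar[t]$ with
\[
P=\ell'^{-1}\circ C\circ\ell,\qquad\sigma P^{(2)}=\ell''\circ C'\circ\ell'.
\]
The polynomial $P^{(2)}$ has at least two critical points. Indeed, a unique critical point $\mu$ would give $P=\alpha(y-\mu)^d+\sigma\mu$, which is special. The critical points of $P^{(2)}$ are critical for $P^{(3)}$, so $\ell$ sends them into $\Qbar$. Hence both $\sigma\ell$ and $\ell'$ send the critical points of $\sigma P^{(2)}$ into $\Qbar$. It follows that $(\sigma\ell)\circ\ell'^{-1}$ is defined over $\Qbar$, and so is $(\sigma\ell)\circ P\circ\ell^{-1}$. If $c\in\Qbar$ is a fixed point of the latter polynomial, then $\ell^{-1}(c)$ is periodic.

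Now let $P$ be non-isotrivial. Suppose that it has a periodic point, and let $W\in K[y]$ be the monic squarefree polynomial whose roots are the conjugates of its cycle. Then $P$ maps the roots of $W$ bijectively to those of $\sigma W$. We bound $W$ in three steps.

\emph{Denominators.} If the roots of $W$ are integral at an irreducible element of $R$, so are those of $\sigma W$. Thus every pole of $\sigma W$ is a pole of $W$. They have equally many poles, so Lemma~\ref{lem:field}(b) gives $W\in R[y]$. Since $\varphi-\varphi'$ divides $P(\varphi)-P(\varphi')$, the discriminant of $W$ divides its own shift. For the same reason, it is a unit. So $W$ defines a finite \'etale cover of $G$, and its roots lie in $\Qbar[\nu,q_1^{\pm1/N},\dots,q_r^{\pm1/N}]$ for some $N$. Their differences are units of this ring, that is, constant multiples of monomials.

\emph{Degree in $y$.} If the difference of two units is a unit, they are proportional. Hence the roots have the form $\varphi_0+c_iu$ with $c_i\in\Qbar$ and a single unit $u$. The polynomial $(P(\varphi_0+tu)-\sigma\varphi_0)/\sigma u$ has degree $d$ and permutes the $c_i$. If $\deg W>d$, interpolation shows that it is defined over $\Qbar$, and $P$ is isotrivial. So $\deg W\le d$.

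\emph{Degrees of the coefficients.} Let $\delta$ be the degree in $\nu$, in some $q_i$, or in some $q_i^{-1}$. It is invariant under $\sigma$. If $\delta(\varphi)$ exceeds a bound computable from $P$, then the leading term of $P$ dominates and $\delta(P(\varphi))>\delta(\varphi)$. Such a $\varphi$ is not periodic. The coefficients of $W$ thus lie in a computable finite-dimensional subspace of $R$.

We test whether some monic nonconstant $W$ within these bounds divides $(\sigma W)\circ P$. This asks whether one of finitely many polynomial systems over $\Qbar$ is solvable. If so, $\varphi\mapsto\sigma^{-1}P(\varphi)$ maps the roots of $W$ into themselves and has a periodic point.
\end{proof}

\begin{proposition}\label{prop:C}
Dependence is decidable for a single ordinary variable $y$. If its update has a periodic point, then $\{y\}$ is independent if and only if $y$ escapes.
\end{proposition}

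\begin{proof}
If there is no periodic point, $\{y\}$ is independent by Lemma~\ref{lem:minimal}. Otherwise, let $X$ be the set of conjugates of a cycle. Suppose $P^{-1}(\sigma X)=X$. Then $P$ is totally ramified at every point of $X$, so $X=\{\mu\}$ and $P=\alpha(y-\mu)^d+\sigma\mu$ is special. Thus $X\subsetneq P^{-1}(\sigma X)$, and Lemmas~\ref{lem:escape} and~\ref{lem:growth} give the equivalence. We run the searches for dependence and for escape in parallel, and exactly one succeeds.
\end{proof}

\section{Pairs of Ordinary Variables}\label{sec:pairs}

Let $y,z$ be ordinary variables, with updates $P,Q$ of the same degree $d$ and leading coefficients $\alpha,\beta$. In this section, a \emph{periodic curve} is a periodic irreducible curve in $\Kbar^2$ whose equation involves both variables. We first compute finitely many candidates for the curve on which the run might land. We then decide whether it does.

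\subsection{The Type of a Periodic Curve}

Let $X$ be a periodic curve. For $i\in\Z$, let $X_i$ be the result of applying $\sigma^i$ to the curve $i$ steps after $X$ in its cycle. Then $\sigma^i\Phi$ maps $X_i$ onto $X_{i+1}$. By Theorem~\ref{thm:ms} and L\"uroth's theorem, $X_i$ has a birational polynomial parametrization $(\pi_i,\rho_i)$. This is its normalization, so there are polynomials $h_i$ with
\begin{equation}\label{eq:chain}
(\sigma^iP)\circ\pi_i=\pi_{i+1}\circ h_i,\qquad(\sigma^iQ)\circ\rho_i=\rho_{i+1}\circ h_i .
\end{equation}
Put $H_k=h_{k-1}\circ\dots\circ h_0$. The \emph{type} of $X$ is $(a,b)=(\deg\pi_0,\deg\rho_0)$. If $\gamma,\delta$ are the leading coefficients of $\pi_0,\rho_0$, we call $c=\gamma^b/\delta^a$ the \emph{slope} of $X$. Leading forms are taken with weight $a$ for $y$ and weight $b$ for $z$.

\begin{lemma}\label{lem:type}
\begin{enumerate}
\item[(a)] The numbers $a,b$ are coprime, all $X_i$ have type $(a,b)$, and $\deg h_i=d$. The equation of $X$ has leading form $y^b-cz^a$. The curve $X$ is determined by its type and slope.
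\item[(b)] Let $d^k>d^3a$. If $H_k$ is exceptional, or equivalent to a polynomial over $\Qbar$, then $P^{(3)}$ has the same property. The same holds with $b,Q$ in place of $a,P$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use formal B\"ottcher coordinates, as in~\cite{Ngu}. The degrees of the $\pi_i$ are periodic in $i$, so $D_k=\deg H_k\to\infty$. Make $H_k$ monic and take its $D_k$-th root in $t+\Kbar[[t^{-1}]]$. Passing from $k$ to $k+1$ changes this root by a factor $1+O(t^{-D_k})$, so the roots converge to a series $B$. Define $B_P$ and $B_Q$ in the same way from $P^{(k)}$ and $Q^{(k)}$. Taking roots and limits in $P^{(k)}\circ\pi_0=\pi_k\circ H_k$, and likewise for $Q$, gives
\begin{equation}\label{eq:bottcher}
B_P(\pi_0)=\gamma B^a,\qquad B_Q(\rho_0)=\delta B^b .
\end{equation}

(a) By~\eqref{eq:bottcher}, $\pi_0$ and $\rho_0$ are Laurent series in $B^{-\gcd(a,b)}$. Since $t$ is a rational function of them and has a simple pole, $\gcd(a,b)=1$. This applies to every $X_i$, and~\eqref{eq:chain} preserves the ratio of the two degrees. So the types agree and $\deg h_i=d$. The equation of $X$ is the resultant of $\pi_0(t)-y$ and $\rho_0(t)-z$, which has the stated leading form up to a scalar. Finally, \eqref{eq:bottcher} describes the branch of $X$ at infinity in terms of $(\gamma,\delta)$. By coprimality, two pairs with the same slope differ by a rescaling of $B$, so they give the same branch and the same curve.

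(b) After a change of parameter, and up to an affine map on the left, $H_k$ is $t^{d^k}$, $T_{d^k}$, or defined over $\Qbar$. For $e<d^k$, the polynomial part $F_e$ of $B^e$ depends only on this form of $H_k$. It is accordingly $t^e$, $T_e$, or defined over $\Qbar$.

By~\eqref{eq:bottcher}, $\pi_0$ equals $F_a$ up to an affine map on the left. Since $(\sigma^3B_P)\circ P^{(3)}$ is a scalar multiple of $B_P^{d^3}$, the same holds for $P^{(3)}\circ\pi_0$ and $F_{ad^3}$. So $P^{(3)}$ is equivalent to the unique polynomial $C$ with $C\circ F_a=F_{ad^3}$, which has the required form.
\end{proof}

The next lemma shows that a large type can only come from a power of $d$. It is an effective statement in the spirit of~\cite{ZM,MS,Pak}. We need a bound that does not depend on the period of $X$, so we give a direct proof.

\begin{lemma}\label{lem:width}
There is a computable bound $\Omega(d)$ such that each entry of the type of a periodic curve is a power of $d$ times an integer at most $\Omega(d)$.
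\end{lemma}

\begin{proof}
We treat $a$. Introduce parameters $t_i$ with $t_{i+1}=h_i(t_i)$, and give $t_i$ degree $d^i$. Call $U\in\bigcup_i\Kbar[t_i]$ a \emph{factor} if $\pi_j(t_j)\in\Kbar[U]$ for all large $j$. Let $\Lambda\subseteq\Q_{>0}$ be the set of degrees of factors. It contains $d^j$ and $ad^j$ for all $j\in\Z$. By (F1), it is closed under $\gcd$ and $\lcm$. Moreover, if $\omega,\omega'\in\Lambda$ and $\omega'/\omega$ is an integer, then a factor of degree $\omega'$ is a polynomial $g_{\omega,\omega'}$ in a factor of degree $\omega$. We fix one factor of each degree.

\emph{Claim.} There is no integer $\omega$ dividing a power of $d$, together with coprime integers $e,e'>d^3$ satisfying $d^3\mid ee'$, such that $\omega d^j,\ \omega ed^j,\ \omega e'd^j\in\Lambda$ for all $j$.

Suppose otherwise. The polynomial $F=g_{\omega d^j,\,\omega ee'd^j}$ has right factors of degrees $e$ and $e'$, and also the right factor $U=g_{\omega d^j,\,\omega d^{j+3}}$. If $F$ is equivalent to $T_{ee'}$, then $U$ is exceptional. Otherwise, by (F2) and after a translation, $F(\zeta t)=F(t)$ for a root of unity $\zeta$ of order greater than $d^3$. By (F1), $U(\zeta t)$ is an affine function of $U(t)$. So the positive exponents in $U$ are congruent modulo the order of $\zeta$, and $U$ is again exceptional.

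By Lemma~\ref{lem:glue}, all polynomials $g_{\omega d^j,\,\omega d^{j'}}$ are therefore exceptional. Every $H_k$ is a composition factor of one of them. By Lemma~\ref{lem:type}(b), $P$ is special. This contradiction proves the claim.

Write $a=a_0a_1$, where $a_0$ is coprime to $d$ and $a_1$ divides a power $d^N$. Then $a_1d^j=\gcd(ad^j,d^{j+N})\in\Lambda$. The claim with $(\omega,e,e')=(a_1,a_0,d^4)$ gives $a_0\le d^3$.

Next, fix $l$ with $2^l>d^3$, and sort the numbers $v_p(a)/v_p(d)$ for the primes $p\mid d$. Suppose that two consecutive ones differ by at least $2l+1$. Then $d=d_1d_2$ with coprime $d_1,d_2>1$, and there is an integer $i$ such that these numbers are at least $i+2l$ for $p\mid d_1$ and at most $i$ for $p\mid d_2$. For $0\le k\le2l$ we get
\[
d_1^kd^j=\lcm\big(d^j,\ \gcd(ad^{j-i},d^{j+k})\big)\in\Lambda .
\]
This contradicts the claim with $(\omega,e,e')=(d_1^l,d_1^l,d_2^l)$. So the numbers $v_p(a)/v_p(d)$ lie within $(2l+1)d$ of each other, and we may take $\Omega(d)=d^{(2l+1)d+4}$.
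\end{proof}

\subsection{Computing the Candidate Curves}

\begin{lemma}\label{lem:list}
There are finitely many periodic curves of a given type $(a,b)$, and they can be computed.
\end{lemma}

\begin{proof}
Fix $k$ with $d^k>d^3\max(a,b)$. Put $F=\sigma^{-k}P^{(k)}$ and $H=h_{-1}\circ\dots\circ h_{-k}$, so that $F\circ\pi_{-k}=\pi_0\circ H$. We claim that every critical value of $\pi_0$ is a critical value of $F$. Suppose that $\xi$ is a critical point of $\pi_0$ for which this fails. At a point of $H^{-1}(\xi)$ of multiplicity $e$, the polynomial $\pi_{-k}$ then has local degree at least $2e$. Its derivative thus has at least $d^k>a$ zeros, which is impossible.

By (F3), we can compute a finite list that contains $\pi_0$ up to a change of parameter. Now $H_k$ is the right factor of degree $d^k$ of $P^{(k)}\circ\pi_0$. So $H_k$ is equivalent to a member of a finite list $\mathcal H(P,a,k)$ computable from $P$, $a$ and $k$. The same holds for $\rho_0$ and $Q$.

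Choose the parameter so that $\pi_0$ is in its list, and write $\rho_0=\rho\circ\ell$ with $\rho$ in its list. The affine map $\ell$ sends the critical points of $H_k$ onto those of the right factor of degree $d^k$ of $Q^{(k)}\circ\rho$. There are at least two such points, because $H_k$ is not exceptional by Lemma~\ref{lem:type}(b). This leaves finitely many choices for $\ell$.

We obtain a finite list containing every periodic curve of type $(a,b)$, and hence its whole cycle. Applying $X\mapsto X^+$ to the list reveals the cycles.
\end{proof}

\begin{lemma}\label{lem:types}
Suppose that $\{y\}$ and $\{z\}$ are independent. One can compute a finite set containing the type of every periodic curve on which the run lands.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:width}, the type satisfies $a/b=(a'/b')\,d^s$, where $s\in\Z$ and the coprime pair $(a',b')$ comes from a computable finite set. It remains to bound $|s|$.

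\emph{Case 1: $P$ or $Q$ is not isotrivial.} If $s\ge0$, apply $(\mathrm{id},Q^{(s)})$ to the curve. If $s<0$, apply $(P^{(-s)},\mathrm{id})$ and then $\sigma^s$. In both cases we get a periodic curve of type $(a',b')$ for the pair $(P,\sigma^sQ)$. Choose $k$ for this type as in the proof of Lemma~\ref{lem:list}. The polynomial $H_k$ of the new curve is equivalent to a member of $\mathcal H(P,a',k)$ and to a member of $\sigma^s\mathcal H(Q,b',k)$. By Lemma~\ref{lem:type}(b), it has a modulus outside $\Qbar$.

Hence $\mu=\sigma^s\mu'$ for elements $\mu,\mu'$ of two computable finite subsets of $\Kbar\setminus\Qbar$. Their minimal polynomials over $K$ have a nonconstant coefficient. Lemma~\ref{lem:field}(c) now gives a finite list of values for $s$.

\emph{Case 2: $P$ and $Q$ are isotrivial.} Both variables escape, by Lemma~\ref{lem:points} and Proposition~\ref{prop:C}. Let $W$ be the equation that the run eventually satisfies. Its leading form is a product of factors $y^b-cz^a$ with $c\ne0$, so it contains a pure power of each variable. Neither pure power can dominate at a zero of $W[n]$. By Lemma~\ref{lem:field}(a), for each $v\in S$,
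\[
b\log\max(1,|y(n)|_v)=a\log\max(1,|z(n)|_v)+O(n).
\]
Take the maximum over $v$ and divide by $d^n$. Lemma~\ref{lem:escape} then gives computable positive upper and lower bounds for $a/b$, and these bound $|s|$.
\end{proof}

\subsection{Bounding the Landing Time}

Fix a type $(a,b)$ for which periodic curves exist, and let $\Delta$ be the set of their slopes. Let $W\in K[y,z]$ define their union, scaled to have leading form $\prod_{c\in\Delta}(y^b-cz^a)$. Put $\eta=\alpha^b/\beta^a$. The map $\Phi$ sends a curve of slope $c$ to one of slope $\eta c^d$. By Lemma~\ref{lem:type}(a),
\begin{equation}\label{eq:bij}
c\mapsto\eta c^d\quad\text{is a bijection from }\Delta\text{ to }\sigma\Delta .
\end{equation}

The polynomials $W[n]$ have rational coefficients. Indeed, the group generated by the $\lambda_i$ is stable under $\operatorname{Gal}(\Qbar/\Q)$. This Galois group therefore acts on $K$ by conjugating the values $u[n]$. The action commutes with $\sigma$ and fixes $P$ and $Q$, so it fixes $W$.

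The idea of the next lemma is that a long approach to these curves near infinity requires roots of unity of high order, which $\Q_v$ does not contain.

\begin{lemma}\label{lem:land}
If $y$ or $z$ escapes, one can decide whether $W_n=W[n](y(n),z(n))$ vanishes for all large $n$.
\end{lemma}

\begin{proof}
Let $v$ be a place of escape, and let $k-1$ be the number of roots of unity in $\Q_v$. For $\zeta\in\Q_v$, the equation $\zeta^{d^k}=1$ then implies $\zeta^{d^{k-1}}=1$. Since $W$ divides $(\sigma W)\circ\Phi$, the quotient
\[
A=\frac{(\sigma^kW)\circ\Phi^{(k)}}{(\sigma^{k-1}W)\circ\Phi^{(k-1)}}
\]
lies in $K[y,z]$. Its leading form is $\widehat A(y^b,z^a)$ for a binary form $\widehat A$, say of degree $e$. From a computable time on,
\begin{equation}\label{eq:step}
W_{n+k}=A[n](y(n),z(n))\cdot W_{n+k-1}.
\end{equation}

Let $\Delta_n$ be the set of roots of $\prod_{c\in\Delta}(t-c)$ evaluated at time $n$. From a computable time on, these roots are distinct and nonzero, and $\alpha[n]\beta[n]\neq0$. By~\eqref{eq:bij}, the map $\theta\mapsto\eta[n]\theta^d$ then sends $\Delta_n$ bijectively to $\Delta_{n+1}$. The roots of $\widehat A[n]$ are simple, finite and nonzero. They are the numbers $\theta$ that these maps send into $\Delta_{n+k}$ in $k$ steps, but not into $\Delta_{n+k-1}$ in $k-1$ steps.

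No such $\theta$ lies in $\Q_v$. Otherwise, let $c\in\Delta_n$ be the unique element with the same image as $\theta$ after $k$ steps. The maps and the set $\Delta_n$ are defined over $\Q$, so uniqueness gives $c\in\Q_v$. From $(\theta/c)^{d^k}=1$ we get $(\theta/c)^{d^{k-1}}=1$. So $\theta$ and $c$ already have the same image after $k-1$ steps, a contradiction.

Each root $\theta$ therefore has a conjugate root $\theta'\ne\theta$ over $\Q_v$. For $Y,Z\in\Q_v$,
\[
|Y-\theta Z|_v=|Y-\theta'Z|_v\ge\tfrac12|\theta-\theta'|_v\,|Z|_v .
\]
The roots have bounded degree and height $O(n)$. Liouville's inequality thus yields a computable $C$ with
\[
|\widehat A[n](Y,Z)|_v\ge \exp(-Cn)\max(|Y|_v,|Z|_v)^e .
\]
Put $T=\max(|y(n)|_v^{1/a},|z(n)|_v^{1/b})$. At the state of time $n$, the leading form of $A[n]$ has absolute value at least $\exp(-Cn)\,T^{abe}$. Once $T\ge1$, the other terms contribute at most $\exp(C'n)\,T^{abe-1}$, with $C'$ computable. Since $\log T$ grows geometrically, we can compute a time $n_1$ from which the first factor in~\eqref{eq:step} is nonzero. Then $W_n$ vanishes for all large $n$ if and only if $W_{n_1+k}=0$.
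\end{proof}

\begin{proposition}\label{prop:D}
Dependence is decidable for two ordinary variables of the same degree.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:C}, we may assume that each variable is independent. We compute the candidate types by Lemma~\ref{lem:types} and their periodic curves by Lemma~\ref{lem:list}. If there are no such curves, the pair is independent by Lemma~\ref{lem:minimal}.

Otherwise, take $W$ as above for one of the types. The leading form of $(\sigma W)\circ\Phi$ has $d\,|\Delta|$ distinct factors $y^b-cz^a$, whereas that of $W$ has $|\Delta|$. So the zero set $X$ of $W$ satisfies $X\subsetneq\Phi^{-1}(\sigma X)$. By Lemma~\ref{lem:growth}, the pair is dependent or one variable escapes. We search for both in parallel. If we find an escape, we apply Lemma~\ref{lem:land} to every candidate type that has a periodic curve. The pair is dependent if and only if one of these tests succeeds.
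\end{proof}

\section{Equivalence with the Skolem Problem}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
\decinv and \skolem are Turing-equivalent.
\end{theorem}

\begin{proof}
$\decinv\le\skolem$: Normalize the loop as in Section~\ref{sec:indep}. Mark the variables with $d_j\le0$ as dependent. Decide dependence for every set of the forms (A)--(D), using Propositions~\ref{prop:A}, \ref{prop:B}, \ref{prop:C} and~\ref{prop:D}. By Proposition~\ref{prop:cases}, a set is independent if and only if it contains none of the dependent sets found. This gives the dimension of the closure of the run. Lemma~\ref{lem:dim}(b) gives the closure itself, and elimination undoes the normalization.

$\skolem\le\decinv$: We use the construction of~\cite[Section~4]{MMK}. Let the driver compute the given sequence in a variable $u$, together with a counter. Add the assignment $y\gets u\cdot y$ with $y(0)=1$. This loop is decoupled. The sequence has a zero if and only if the closure of the run has only finitely many points with $y\ne0$. This can be decided from a basis of the invariant ideal.
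\end{proof}

Theorem~\ref{thm:main} does not depend on the status of \skolem. Its decidability is the main result of the preprint~\cite{JH}; see also the account in~\cite[Section~1]{Moo}.

\begin{corollary}\label{cor:main}
If \skolem is decidable, as announced in~\cite{JH}, then the following are computable without an oracle:
\begin{enumerate}
\item[(a)] the strongest polynomial invariant of a decoupled loop;
\item[(b)] the ideal of all algebraic relations among rational linear recurrence sequences $u_1,\dots,u_k$ and sequences $y_1,\dots,y_m$ defined by rational initial values and recurrences
\[
y_j(n+1)=P_j\big(u_1(n),\dots,u_k(n),y_j(n)\big)
\]
with polynomials $P_j$ over $\Q$.
\end{enumerate}
\end{corollary}

Part (b) follows from (a) by letting the driver compute the $u_i$. The driver may also be any solvable loop, since such a loop becomes affine after adding finitely many monomials as variables~\cite{OBP}.

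\begin{example}\label{ex:final}
In the loop~\eqref{eq:example}, the variables $y$ and $z$ are special and $w$ is ordinary. The quantity $u=2xy$ is squared in every iteration, and $z=u+u^{-1}$. This gives the invariant $u^2-uz+1$. Both $y$ and $w$ escape, so $\{y,w\}$ is independent by Lemma~\ref{lem:escape} and Proposition~\ref{prop:cases}. The closure of the run thus has dimension three. As $4x^2y^2-2xyz+1$ is irreducible, it generates the invariant ideal.
\end{example}

\begin{remark}\label{rem:two}
If each assignment may read two variables, the problem is as hard as \spinv. Compute $f$ by a layered arithmetic circuit of depth $D$ and fan-in two, and use one variable per gate. Let the first layer read the last. Initialize the last layer with $\st_0$, and the others with the values that they take on input $\st_0$. The last layer then runs through $\st_1,\st_2,\dots$, holding each state for $D$ iterations. Eliminating the other layers gives the invariant ideal of the original loop.
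\end{remark}

\paragraph{Summary of computability results.}
Table~\ref{tab:summary} places Theorem~\ref{thm:main} among the known results.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l||l|}
\hline
\multicolumn{2}{|l||}{Unguarded loops} & Strongest polynomial invariant\\ \hline
Single-path & Affine or solvable & Computable~\cite{Kov08,KZ}\\ \cline{2-3}
 & Decoupled & Equivalent to \skolem (Theorem~\ref{thm:main})\\ \cline{2-3}
 & Polynomial & Open; \skolem-hard~\cite{MMK}\\ \hline
Nondeterministic & Affine & Computable~\cite{HOPW}\\ \cline{2-3}
 & Polynomial & Uncomputable~\cite{HOPW}\\ \hline
\end{tabular}
\caption{Computing all polynomial invariants of a loop.}\label{tab:summary}
\end{table}

\section{Related Work}

\paragraph{Strongest invariants.}
Complete algorithms exist for solvable loops~\cite{RK07,Kov08}, for linear recurrence sequences~\cite{KZ}, and for loops with hypergeometric closed forms~\cite{HJK}. Nested sums and products are treated in~\cite{Karr,Sch}, and Proposition~\ref{prop:A} is an application of that theory. In all these classes, a variable depends only linearly on its own earlier values. The methods for nonlinear self-dependence in~\cite{MOS,ABK,BMP} find invariants of a given degree or shape, and~\cite{BS} verifies given identities. They do not certify that an ideal is complete. For inequalities, even checking a given invariant of a single-path polynomial loop is undecidable~\cite{Moo}.

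\paragraph{Invariant curves.}
Medvedev and Scanlon~\cite{MS} classify the invariant varieties of coordinatewise polynomial maps over difference fields, and our case distinction rests on their work. For constant coefficients, Zieve and M\"uller~\cite{ZM} and Pakovich~\cite{Pak} bound decompositions of iterates and semiconjugacies. Lemmas~\ref{lem:width} and~\ref{lem:list} are counterparts of such finiteness results for coefficients that vary with time. Formal B\"ottcher coordinates were related to invariant curves by Nguyen~\cite{Ngu}. These works describe the invariant varieties, whereas we must also decide whether a given run reaches one.

\paragraph{Late landing.}
The estimates~\eqref{eq:escape} are the usual ones for doubly exponential sequences~\cite{AS}. For a fixed self-map of a curve over a number field, Bell, Matsuzawa and Satriano~\cite{BMS} use $p$-adic methods to bound the time at which two orbits can merge. Lemma~\ref{lem:land} is similar in spirit, but works near infinity and with varying maps. To our knowledge, Lemma~\ref{lem:growth}, which guarantees that the run gets there, is new.

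\section{Conclusion}

For decoupled loops, the \skolem problem is the only obstacle to computing all polynomial invariants, whatever the number of variables and the degrees of the assignments. Our algorithm comes with no bound on its running time, because the termination of its parallel searches rests on Laurent's theorem. Finding such a bound is open. So is \spinv for loops in which two non-affine variables interact, even when there are only two variables.

\end{document}
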